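# A Doubly Exponential Trade-off Between the Number and the Size of Sources in Gaussian Graph Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data sources may share a conditional independence graph while differing in their edge weights and in the variables they record. We determine how many such sources are needed when each holds only $n$ observations. The sources are centered Gaussian with covariance eigenvalues in $[1-\delta,1+\delta]$. The graph has $p\ge d^2$ vertices and maximum degree at most $d$, with $d$ large. In every source, each edge has a precision entry of magnitude at least $\beta$ and arbitrary sign. Let $\rho=\delta/(1+\sqrt{1-\delta^2})$. If $n\ge2$, $d\rho^n\ge\log^2 d$ and $e^{-d\rho^n}\le\beta\le d^{-6}$, the minimax number of sources is
$$\exp\{\Theta(n^3\rho^nd)\}\log p,$$
with constants depending only on $\delta$. It therefore falls doubly exponentially in $n$. Let $n_\star=\log d/\log(1/\rho)$. For $(1+\epsilon)n_\star\le n\le d/\log^2d$ and polynomially small $\beta\le d^{-6}$, the minimax number is $(d/n)^{\Theta(\log d)}\log p$. Both laws extend to arbitrary patterns of observed variables, as necessary and as sufficient conditions on how often sets of $d+1$ and $2d+1$ variables, respectively, are recorded together. The estimator uses exhaustive search.

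## 1. Introduction

The data available for learning a graphical model are often spread over hospitals, laboratories, subjects or recording sessions. Keret, Taeb and Shojaie [10] propose a framework for this situation in which the graph is the only thing the sources have in common. Each source has its own distribution and observes its own subset of the variables. In their main simulations, even the signs of the edge weights are drawn afresh for every source.

Their recovery theorem requires every source to be large. With $K$ sources, $p$ variables and local graphs of degree $d$, each source needs at least a constant times $d\log(Kp)$ observations, and adding sources does not relax this condition. We ask how far the number of sources can make up for their size. The hard case is $n\le d$, where no source can compute a sample partial correlation given $d$ other variables. Pooling does not solve the problem, because an average of covariance matrices with sparse inverses need not have a sparse inverse. Three lines of work bear on the question.

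The first estimates several related graphical models jointly [4, 9]. The closest result is that of Tran, Abramenko and Jung [16]. They allow unrelated precision matrices on a common graph, but require more than $3d$ observations from each distribution.

The second ties the sources to a common covariance matrix. Graph quilting [17] allows different observed sets but assumes one distribution. Zhang, Zheng and Honorio [19] allow very small sources. Their precision matrices are random perturbations of a central matrix whose inverse must be close to the mean covariance.

The third concerns inference with a new nuisance parameter in each batch, and goes back to Neyman and Scott [13]. Garg et al. [8] test properties of the average of many discrete distributions from two or three draws of each. For a single distribution, Kong and Valiant [11] estimate residual variance from fewer observations than dimensions by approximating the inverse covariance with a polynomial. In our setting, that approach needs of order $\log(1/\beta)$ observations per source to resolve an edge of strength $\beta$.

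### 1.1 Our contributions

Under the assumptions stated in the abstract, we find the exponent of the minimax number of sources up to a constant factor, uniformly in the source size.

(a) *Small sources.* The exponent is $n^3\rho^nd$. For instance, sources of size $n=\alpha n_\star$ with fixed $\alpha\in(0,1)$ are needed in number $\exp\{\Theta(d^{1-\alpha}\log^3d)\}\log p$. The order of the exponent is the same for every $\beta$ between $e^{-d\rho^n}$ and $d^{-6}$.

(b) *A critical size.* For fixed $\alpha>1$ and polynomially small $\beta\le d^{-6}$, the number is $d^{\Theta(\log d)}\log p$. The critical size $n_\star$ depends on the degree and the conditioning, but not on $\beta$.

(c) *Arbitrary observed sets.* It suffices that every set of $2d+1$ variables is recorded by the stated number of sources. It is necessary, without the factor $\log p$, that every set of $d+1$ variables is. We also recover the projection-equivalence class of [10] when each panel of variables is measured by many small sources.

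The estimator targets a squared precision entry multiplied by a positive weight that depends on the source. Such products can be estimated with arbitrarily small bias from two observations. The remaining observations are used to make the weight nearly constant, and the leftover variation in the weight determines the cost. The lower bound shows that no other method has an exponent of smaller order.

The general strategy of pairing polynomial estimators with moment-matching priors is familiar from [3, 11, 18]. The neighborhood search follows [2, 12]. The new ingredients are the family of estimable polynomials in Proposition 1 and the priors in Appendix A.5.

### 1.2 Notations

We write $V=\{1,\dots,p\}$, and $\mathrm N(i)$ for the neighbors of $i$ in the true graph. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The Chebyshev polynomial of degree $n$ is $\mathsf T_n$, and $\mathrm{TV}$ is total variation distance. Positive constants $c,C,d_0$ may change from line to line. They depend only on $\delta$, and in Regime B below also on $\epsilon$ and $b$.

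## 2. Setup

There are $K$ independent sources. Source $k$ has distribution $N(0,\Sigma^{(k)})$ on $\mathbb R^V$, with precision matrix $\Omega^{(k)}$. It supplies $n$ independent observations of the variables in a panel $S_k\subseteq V$. The parameters $d$, $\delta\in(0,1)$ and $\beta\in(0,1]$ are known.

**Assumption 1.** There is a graph $\mathcal G^\star$ on $V$ of maximum degree at most $d$ such that, for every $k$:

1. $\Omega^{(k)}_{ij}=0$ if $i\ne j$ are nonadjacent, and $|\Omega^{(k)}_{ij}|\ge\beta$ if they are adjacent;
2. $\|\Sigma^{(k)}-I\|\le\delta$.

After a common rescaling, the second condition covers any fixed positive lower and upper eigenvalue bounds. If $\kappa=(1+\delta)/(1-\delta)$ is their ratio, then
$$\rho=\frac{\delta}{1+\sqrt{1-\delta^2}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad n_\star=\frac{\log d}{\log(1/\rho)}.$$

**Definition 1 (Coverage).** The coverage of order $s$ is
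$$K_{(s)}=\min_{T\subseteq V,\,|T|=s}|\{k:T\subseteq S_k\}|.$$

**Definition 2 (Minimax number of sources).** $K^\star$ is the least $K$ for which some choice of panels and some estimator recover $\mathcal G^\star$ with probability at least $3/4$, uniformly under Assumption 1.

**Definition 3 (Regimes).** We consider two regimes, each with its own exponent $\psi$.

- *Regime A:* $n\ge2$ and $d\rho^n\ge\max\{\log^2d,\log(1/\beta)\}$. Here $\psi=n^3\rho^nd$.
- *Regime B:* $(1+\epsilon)n_\star\le n\le d/\log^2d$ and $\beta\ge d^{-b}$, for fixed $\epsilon,b>0$. Here $\psi=\log d\cdot\log(d/n)$.

In both regimes, $\log d\le\psi\le Cd$ for large $d$.

## 3. An estimator for small sources

### 3.1 Preliminaries

Put $m=2d+1$. Let $X\in\mathbb R^{n\times m}$ have independent $N(0,I+\Delta)$ rows. A polynomial $f$ in the entries of $\Delta$, with complex coefficients, is *$n$-estimable* if $f(\Delta)=\mathbb E_\Delta\widehat f$ for some polynomial $\widehat f$ in $X^\top X$. The statistic $\widehat f$ is unique, because $X^\top X$ is complete.

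Fix an integer $n_0\ge2$ and define
$$g(x)=\frac{\mathsf T_{n_0-1}(x/\delta)}{\mathsf T_{n_0-1}(-1/\delta)},\qquad \varepsilon(x)=g(x)\{1-g'(-1)(1+x)\}.$$
We have $|g|\le2\rho^{n_0-1}$ on $[-\delta,\delta]$, and $|g'(-1)|\le n_0/\sqrt{1-\delta^2}$. If $|\varepsilon|$ exceeds $1/2$ somewhere on this interval, replace $\varepsilon$ by $1-(1+x)^2/(1+\delta^2)$. In either case $2\le\deg\varepsilon\le n_0$, and
$$1-\varepsilon(x)=(1+x)^2q(x),\qquad \eta:=\max_{|x|\le\delta}|\varepsilon(x)|\le\min\{\eta_0,\,Cn_0\rho^{n_0}\},\tag{1}$$
where $q$ is a polynomial and $\eta_0<1$ depends only on $\delta$.

Let $Q_t=1-t\varepsilon$. For $i\ne j$, with all matrix polynomials evaluated at $\Delta$, set
$$\Phi_t(\Delta)=\frac{t\,[\{(I+\Delta)qQ_t^{-1}\}_{ij}]^2+(1-t)(Q_t^{-1})_{ij}(qQ_t^{-1})_{ij}}{(\det Q_t)^{1/2}}=\sum_{l\ge0}t^l\phi_l(\Delta).\tag{2}$$
For $\|\Delta\|\le\delta$, equation (1) gives
$$\Phi_1(\Delta)=w(\Delta)\,[\{(I+\Delta)^{-1}\}_{ij}]^2,\qquad w(\Delta)=\det\{I-\varepsilon(\Delta)\}^{-1/2}\ge e^{-m\eta/2}.\tag{3}$$
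So $\Phi_1$ vanishes exactly when the precision entry does. The interpolation in (2) is chosen so that all of its coefficients can be estimated, however large their degree.

**Proposition 1.** Each $\phi_l$ is a real polynomial of degree at most $n_0(l+1)$, and it is $n$-estimable for every $n\ge n_0$.

Let $f=\sum_{l\le J}\phi_l$ and $\tau=\beta^2e^{-m\eta/2}$. In Regime A, take $n_0=n$ and $J=\lceil C_1n\rho^nd\rceil$. In Regime B, take $n_0=\lceil(1+\epsilon)n_\star\rceil$ and $J=\lceil C_1\rceil$.

**Proposition 2.** In either regime, for a sufficiently large constant $C_1$ and $d\ge d_0$, there is a constant $C$ such that $\tau\ge e^{-C\psi}$ and, whenever $\|\Delta\|\le\delta$,
$$|f(\Delta)-\Phi_1(\Delta)|\le\tau/8,\qquad \mathbb E_\Delta\widehat f^{\,2}\le\mathcal V:=e^{C\psi}.$$

The proofs are in Appendices A.1 and A.2.

### 3.2 Estimator

1. For each $T\subseteq V$ of size $m$ and distinct $i,j\in T$, every source with $T\subseteq S_k$ computes $\widehat f$ from its columns in $T$. It then clips the value to $[-8\mathcal V/\tau,\,8\mathcal V/\tau]$.
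2. The triple $(T,i,j)$ is *flagged* if the average of these values is at least $\tau/2$.
3. A set $U\subseteq V\setminus\{i\}$ with $|U|\le d$ is *accepted* for $i$ if there is no flagged triple $(T,i,j)$ with $U\subseteq T$ and $j\notin U$.
4. The graph $\widehat{\mathcal G}$ joins each $i$ to the members of a smallest set accepted for $i$, if there is one.

## 4. Theoretical guarantees

The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 3 (Upper bound).** Suppose Assumption 1 holds in Regime A or B, with $d\ge d_0$ and $p\ge2d+1$. If
$$K_{(2d+1)}\ge e^{C\psi}\log p,$$
then $\widehat{\mathcal G}=\mathcal G^\star$ with probability at least $1-1/p$.

**Theorem 4 (Lower bound).** Consider Regime A or B, with $d\ge d_0$, $p\ge d^2$ and $\beta\le d^{-6}$. Suppose the panels satisfy either
$$\text{(a)}\ \ K\le e^{c\psi}\log p\qquad\text{or}\qquad\text{(b)}\ \ K_{(d+1)}\le e^{c\psi}.$$
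Then every estimator fails with probability at least $1/3$ on some instance satisfying Assumption 1.

Taking $S_k=V$ in Theorem 3 gives the trade-off.

**Corollary 5.** Let $d\ge d_0$, $p\ge d^2$ and $\beta\le d^{-6}$. Then
$$\log\frac{K^\star}{\log p}\asymp\begin{cases}n^3\rho^nd&\text{in Regime A},\\ \log d\cdot\log(d/n)&\text{in Regime B}.\end{cases}$$

The proof of the upper bound explains the three factors of $n$. Squaring the precision entry handles changes of sign and calls for the double zero in (1), which makes $\eta$ of order $n\rho^n$. The series (2) must then be kept to order $d\eta$, and each order raises the degree by $n$. Finally, each unit of degree adds about $\log(1/\eta)\asymp n$ to the logarithm of the variance.

**Remark 1.** The two regimes leave a window around $n_\star$. Since $K^\star$ is nonincreasing in $n$, Corollary 5 gives $c\log^2d\le\log(K^\star/\log p)\le C\log^5d$ in that window when $d^{-b}\le\beta\le d^{-6}$.

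When the panels do not cover all small sets, the target in [10] is an equivalence class. The latent projection $\pi_S(\mathcal G)$ joins two vertices of $S$ if some path between them has no interior vertex in $S$. Two graphs are equivalent if their projections agree on every panel.

**Corollary 6.** Consider Regime A or B, with $d\ge d_0$ and $p\ge2d+1$. Suppose there are $L$ distinct panels, each used by at least $e^{C\psi}\log p$ sources. Suppose the marginal of source $k$ on $S_k$ satisfies Assumption 1 with $\pi_{S_k}(\mathcal G^\star)$ in place of $\mathcal G^\star$. Then the equivalence class of $\mathcal G^\star$ can be recovered with probability at least $1-L/p$.

To see this, pad each panel to $p$ variables with simulated independent standard normals, and apply Theorem 3 to each panel separately.

## 5. Discussion

For well-conditioned Gaussian sources with weak edges, many small sources can replace a few large ones, at a price that depends sharply on their size. Between constant size and $n_\star$, the price falls from exponential to quasi-polynomial in the degree. It then stays superpolynomial at least until $n=d/\log^2d$.

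Several questions remain open. The lower bound uses $\beta\le d^{-6}$, and we have not optimized this exponent. Its hard instances are nearly complete components, so locally sparse graphs may be cheaper to learn. The necessary and sufficient coverage conditions involve sets of different sizes. The estimator examines $p^{O(d)}$ sets, and we do not know whether an efficient procedure attains the same law.

## Appendix A. Proofs

Throughout, $d$ is sufficiently large.

### A.1 Proof of Proposition 1

The degree bound follows by expanding (2) in powers of $t\varepsilon(\Delta)$, since $\deg q\le n_0-2$.

Let $\mathcal P_n$ be the space of $n$-estimable polynomials. We first check that
$$\{\operatorname{tr}(\Xi\Delta\Xi^\top)\}^s\in\mathcal P_n\qquad\text{for all }\Xi\in\mathbb C^{n\times m},\ s\ge0.\tag{4}$$
For real $\Xi$, the variable $\operatorname{tr}(\Xi^\top X)$ is centered normal with variance $\|\Xi\|_F^2+\operatorname{tr}(\Xi\Delta\Xi^\top)$. Hence the polynomial in (4) is the mean of a polynomial in $X$. Averaging that statistic over $X\mapsto OX$, with $O$ orthogonal, preserves its mean and makes it a polynomial in $X^\top X$. The case of complex $\Xi$ follows because (4) depends polynomially on $\Xi$.

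Let $n'=\deg\varepsilon$. For all small $t\neq0$ outside a finite set, $Q_t$ has distinct nonzero roots $1/v_1,\dots,1/v_{n'}$. The polynomial
$$k_t(x,y)=t(1+x)q(x)(1+y)q(y)+(1-t)q(y)$$
has degree less than $n'$ in each variable. By (1), $k_t(x,x)=q(x)Q_t(x)$. The diagonal terms of its partial fraction expansion therefore vanish:
$$\frac{k_t(x,y)}{Q_t(x)Q_t(y)}=\sum_{a\ne a'}\frac{c_{aa'}}{(1-v_ax)(1-v_{a'}y)}.$$
Diagonalizing $\Delta$ shows that, near $\Delta=0$, $\Phi_t$ is a linear combination of the functions
$$\{(I-v_a\Delta)^{-1}\}_{ij}\{(I-v_{a'}\Delta)^{-1}\}_{ij}\prod_{e=1}^{n'}\det(I-v_e\Delta)^{-1/2},\qquad a\ne a'.$$
Let $z_1,\dots,z_{n'}$ be independent $N(0,I_m)$ vectors. Because $a\ne a'$, the displayed function equals
$$\mathbb E\Big[z_{ai}z_{aj}z_{a'i}z_{a'j}\exp\Big(\tfrac12\sum_e v_ez_e^\top\Delta z_e\Big)\Big].$$
Apply (4) with rows $\sqrt{v_e}\,z_e$, padded by zero rows. It follows that each homogeneous part of $\Phi_t$ in $\Delta$ lies in $\mathcal P_n$.

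The function $\Phi_t(\Delta)$ is jointly analytic near the origin. Each homogeneous part is thus an analytic function of $t$ with values in a finite-dimensional subspace of $\mathcal P_n$, and its Taylor coefficients lie in the same subspace. Since $\phi_l$ has finitely many homogeneous parts, $\phi_l\in\mathcal P_n$. ∎

### A.2 Proof of Proposition 2

We use the following results of Faraut and Korányi [6, 7]. The polynomials on complex symmetric $m\times m$ matrices decompose as $\bigoplus_\mu\mathcal H_\mu$. Here $\mu$ ranges over partitions with at most $m$ parts, and $\mathcal H_\mu$ is homogeneous of degree $|\mu|$. Let $\mathcal K_\mu$ be the reproducing kernel of $\mathcal H_\mu$ for the Fischer norm $\|\cdot\|_{\mathcal F}$, and put $(\nu)_\mu=\prod_a\prod_{s=0}^{\mu_a-1}\{\nu-(a-1)/2+s\}$. Then:

- $\det(I-Z\bar Z')^{-\nu}=\sum_\mu(\nu)_\mu\mathcal K_\mu(Z,Z')$ for $\|Z\|,\|Z'\|<1$.
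- The spaces $\mathcal H_\mu$ are orthogonal in $L^2$ of the invariant probability measure on symmetric unitary matrices, and $\|h\|_{\mathcal F}^2=(\frac{m+1}2)_\mu\|h\|_{L^2}^2$ for $h\in\mathcal H_\mu$.

**Lemma 7.** Let $n\le m$, and let $f\in\mathcal P_n$ be real of degree at most $D$. For $\|\Delta\|\le\delta$,
$$\mathbb E_\Delta\widehat f^{\,2}\le\min\Big\{\binom{nm+D}{D},\Big(\frac{e(m+1)}n\Big)^D\Big\}\sup_{\|Z\|\le3}|f(Z)|^2,$$
where $Z$ ranges over complex symmetric matrices.

*Proof.* Let $L_\Delta$ be the likelihood ratio of $X$ with respect to $\Delta=0$. A Gaussian integral gives
$$\mathbb E_0L_\Delta L_{\Delta'}=\det(I-\Delta\Delta')^{-n/2}.\tag{5}$$
By completeness, the $L_\Delta$ span a dense subspace of the square-integrable functions of $X^\top X$. So $\widehat f\mapsto f$ is an isometry into the Hilbert space with reproducing kernel (5). The coefficient $(n/2)_\mu$ is positive if $\mu$ has at most $n$ parts, and zero otherwise. Hence
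$$\mathbb E_0\widehat f^{\,2}=\sum_\mu\frac{(\frac{m+1}2)_\mu}{(\frac n2)_\mu}\|f_\mu\|_{L^2}^2,$$
where $|\mu|\le D$ and $\mu$ has at most $n$ parts. Also $\sum_\mu\|f_\mu\|_{L^2}^2\le\sup_{\|Z\|\le1}|f(Z)|^2$.

The ratio is the product, over the boxes $(a,s)$ of $\mu$, of $1+(m+1-n)/(n+1-a+2s)$. Row $a$ contributes at most $\binom{m+\mu_a}{\mu_a}$, so the ratio is at most $\binom{nm+D}D$. A column of length $l$ contributes at most $\binom{m+1}l/\binom nl\le\{e(m+1)/n\}^l$, which gives the other bound.

For general $\Sigma=I+\Delta$, apply this to the statistic $X\mapsto\widehat f(X\Sigma^{1/2})$. Its mean under the parameter $Z$ is $f(\Delta+\Sigma^{1/2}Z\Sigma^{1/2})$, and the argument has norm at most 3 when $\|Z\|\le1$. ∎

*Proof of Proposition 2.* Suppose $\|\varepsilon(Z)\|\le a$, and suppose $a'\ge1$ bounds both $\|q(Z)\|$ and $\|(I+Z)q(Z)\|$. By (2), $|\phi_l(Z)|$ is at most the coefficient of $t^l$ in
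$$2a'^2(1+t)(1-at)^{-m/2-2}.\tag{6}$$
For real $\|\Delta\|\le\delta$ we may take $a=\eta$ and $a'=C$. Thus, for $1\le z<1/\eta$,
$$|f(\Delta)-\Phi_1(\Delta)|\le Cz^{-J}(1-z\eta)^{-m/2-2}.\tag{7}$$
The polynomials $\varepsilon$ and $q$ are bounded by a constant on $[-\delta,\delta]$, so their coefficients are at most $C^{n_0}$ in magnitude. For $\|Z\|\le3$ we may therefore take $a=a'=C^{n_0}$. With $D=n_0(J+1)$, (6) gives
$$\sup_{\|Z\|\le3}|f(Z)|\le C^D\binom{m+J}J.\tag{8}$$

*Regime A.* Take $z=\eta_0^{-1/2}$, so that (7) is at most $Cz^{-J}e^{Cm\eta}$. Since $m\eta+\log(1/\beta)\le Cn\rho^nd$, this is at most $\tau/8$ for large $C_1$, and $\log(1/\tau)\le C\psi$. Moreover $1+m/J\le C\rho^{-n}$. Lemma 7, (8) and the inequality $\binom{u+v}v\le\{e(1+u/v)\}^v$ give $\log\mathbb E_\Delta\widehat f^{\,2}\le CnD\le C\psi$.

*Regime B.* Here $m\eta\le Cd^{-\epsilon}\log d$, so $\tau\ge d^{-2b}/2$. With $z=d^{\epsilon/2}$, the bound (7) is $O(d^{-\epsilon J/2})$, which is at most $\tau/8$ for large $C_1$. Now $D\le C\log d$, and the second bound in Lemma 7 gives $\log\mathbb E_\Delta\widehat f^{\,2}\le C\psi$. ∎

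### A.3 Proof of Theorem 3

Principal submatrices of $\Sigma^{(k)}$ inherit the eigenvalue bounds. Clipping changes the mean of $\widehat f$ by at most $\mathcal V/(8\mathcal V/\tau)=\tau/8$. Each clipped statistic therefore has mean within $\tau/4$ of $\Phi_1$.

There are at most $p^{m+2}$ triples. By Hoeffding's inequality, every average is less than $\tau/4$ from its mean, except with probability
$$2p^{m+2}\exp\{-K_{(m)}\tau^4/(2048\mathcal V^2)\}\le1/p.$$
The inequality uses Proposition 2 and $d\le e^\psi$. We work on this event.

If $T\supseteq\{i\}\cup\mathrm N(i)$, the Schur complement formula shows that row $i$ of $(\Sigma^{(k)}_{TT})^{-1}$ equals $\Omega^{(k)}_{iT}$. By (3), in every source $\Phi_1\ge\tau$ if $j\in\mathrm N(i)$, and $\Phi_1=0$ otherwise. For such $T$, the triple $(T,i,j)$ is therefore flagged exactly when $j\in\mathrm N(i)$.

It follows that $\mathrm N(i)$ is accepted. If $|U|\le d$ and $U$ omits some $j\in\mathrm N(i)$, choose $T$ of size $m$ containing $U\cup\mathrm N(i)\cup\{i\}$. Then $(T,i,j)$ is flagged, so $U$ is not accepted. Thus $\mathrm N(i)$ is the unique smallest accepted set. ∎

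### A.4 Proof of Theorem 4

For a prior $\Pi$ on $(d+1)\times(d+1)$ precision matrices, let $\mathbb P_\Pi$ be the law of $n$ observations that share one draw from $\Pi$. We deduce the theorem from two propositions, which are proved in Appendices A.5–A.7.

**Proposition 8.** In either regime there are priors $\Pi_0,\Pi_1$ with the following properties:

- $\|\Omega^{-1}-I\|\le\delta-1/d$ under both;
- $\Omega_{12}=0$ under $\Pi_0$, and $|\Omega_{12}|\ge d^{-6}$ under $\Pi_1$;
- $\mathrm{TV}(\mathbb P_{\Pi_0},\mathbb P_{\Pi_1})\le e^{-c\psi}$.

**Proposition 9.** These priors can be modified so that every off-diagonal entry outside the pair $\{1,2\}$ has magnitude at least $d^{-6}$. The three properties persist, with $\delta$ in place of $\delta-1/d$ and a smaller $c$.

*Proof of Theorem 4.* Let $\epsilon_0=e^{-c\psi}\le1/2$ bound the distance in Proposition 9. Draws from $\Pi_1$ satisfy Assumption 1 for the complete graph on $d+1$ vertices. Draws from $\Pi_0$ satisfy it for that graph with one edge removed.

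(a) We may assume $S_k=V$. Form $M=\lfloor p/(d+1)\rfloor$ disjoint blocks of size $d+1$, and make all other variables independent standard normals. Give each block an independent uniform bit $\iota$. Draw its precision matrices from $\Pi_\iota$, independently across sources.

Coupling source by source shows that the two laws of one block's data are at distance at most $1-(1-\epsilon_0)^K\le1-e^{-2\epsilon_0K}$. The blocks are independent, so any estimator finds all the bits with probability at most $(1-\frac12e^{-2\epsilon_0K})^M$. If $K\le\log M/(4\epsilon_0)$, this is at most $e^{-\sqrt M/2}$. Since $\log M\ge\frac13\log p$, part (a) follows after reducing $c$.

(b) Use a single block $T$ attaining $K_{(d+1)}$. Sources that observe all of $T$ draw from $\Pi_\iota$.

For a source that misses some $v\in T$, let $a=d^{-2}$. Let $\Omega^0$ have unit diagonal, a zero at the tested pair, and $a$ elsewhere. Let $u$ be its column $v$ without the diagonal entry. Obtain $\Omega^1$ by replacing $u$ with $u'=2a\mathbf 1$ and adding $u'u'^\top-uu^\top$ to the block indexed by $T\setminus\{v\}$.

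Both matrices are $I+O(1/d)$, and every off-diagonal entry of $\Omega^1$ is at least $3a^2\ge\beta$. Their Schur complements on $T\setminus\{v\}$ agree, so a source using $\Omega^\iota$ reveals nothing about $\iota$. The two laws of the full data are thus at distance at most $K_{(d+1)}\epsilon_0$. After reducing $c$, this is at most $1/3$, and the error probability is at least $1/3$. ∎

### A.5 Proof of Proposition 8 in Regime A

Here $n=O(\log d)$, so replacing $\delta$ by $\delta-1/d$ multiplies $\rho^n$ by $1+o(1)$. All constants below are locally uniform in $\delta$. It therefore suffices to construct the priors with $\|\Omega^{-1}-I\|\le\delta$, assuming only $d\rho^n\ge\frac12\log^2d$.

For $|u|\le1$, let $\zeta(u)=\delta u/(1+\sqrt{1-\delta^2u^2})$. This function has nonnegative Taylor coefficients and satisfies
$$\delta u(1+\zeta^2)=2\zeta,\qquad|\zeta(u)|\le\rho|u|.\tag{9}$$

We need two lemmas. The first is a form of the Bernstein–Szegő construction [15].

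**Lemma 10.** Let $m_0=\lfloor d/8\rfloor$ and $l_0=\lfloor m_0/n\rfloor$. Let $h(\zeta)=\sum_{k=1}^nt_k\zeta^k$ have real coefficients with $\sum_k|t_k|\le l_0/20$. Then there are $\tilde x_1,\dots,\tilde x_{m_0}\in[-\delta,\delta]$ such that, uniformly for $|u|\le1$ and with $\zeta=\zeta(u)$,
$$\prod_j(1+\tilde x_ju)=(1+\zeta^2)^{-m_0}e^{-h(\zeta)}\{1+O(e^{-cd/n})\}.$$

*Proof.* Let $g=\sum_{l\le l_0}(-h)^l/l!$, which has degree at most $m_0$. Put $H=l_0/20$. On the closed unit disc,
$$|ge^h-1|\le e^H\sum_{l>l_0}H^l/l!\le e^{H+e^2H-2l_0}\le e^{-l_0}.$$
So $g$ has no zeros there. By the maximum principle, $g^*(\zeta)=\zeta^{m_0}g(1/\zeta)$ satisfies $|g^*|\le|g|$ on the disc.

The real polynomial $\tilde g=g+\zeta^{m_0}g^*$ is palindromic of degree $2m_0$, with $\tilde g(0)=1$. It has no zeros in the open disc, and hence none outside the closed disc. Also $\tilde g(\pm1)=2g(\pm1)\ne0$. Therefore $\tilde g=\prod_j(1+2\zeta\cos\alpha_j+\zeta^2)$ for real $\alpha_j$. Put $\tilde x_j=\delta\cos\alpha_j$. The claim follows from (9) and from $|\tilde g/g-1|\le\rho^{m_0}$ for $|\zeta|\le\rho$. ∎

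**Lemma 11.** For every integer $J\ge1$ and $r>0$, there are a random variable $\theta$ with $|\theta|\le6J/r$ and functions $h_0=1,h_1,\dots,h_J$ with $|h_k(\theta)|\le r^k$, such that $\mathbb E[h_k(\theta)e^{\theta y}]$ and $y^k\mathbb Ee^{\theta y}$ have the same Taylor coefficients through order $J$.

*Proof.* Let $Z$ be distributed according to the $(J+1)$-point Gauss quadrature rule for $N(0,1)$. It has Gaussian moments through order $2J+1$. Its atoms are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt J$, so $|Z|\le2\sqrt J$.

The Hermite recurrence $\mathrm{He}_{k+1}(z)=z\,\mathrm{He}_k(z)-k\,\mathrm{He}_{k-1}(z)$ gives $|\mathrm{He}_k(Z)|\le(3\sqrt J)^k$ for $k\le J$. With $a=3\sqrt J/r$, put $\theta=aZ$ and $h_k(\theta)=a^{-k}\mathrm{He}_k(Z)$. Gaussian integration by parts gives $\mathbb E[h_k(\theta)F(\theta)]=\mathbb EF^{(k)}(\theta)$ for every polynomial $F$ of degree at most $J$. ∎

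**Step 1: a family of distributions.** Let $D=\lfloor c_1n^2\rho^nd\rfloor$. The small constant $c_0$ is fixed in Step 2, and $c_1$ is then chosen small in terms of $c_0$. For large $d$ we have $n\le D\le Cd$.

Introduce a vector $y$ of $4n+2$ formal variables, each with a weight and a radius:

- *Spectral variables* $y_1,\dots,y_n$. The variable $y_k$ has weight $k$ and radius $r_k=c_0n\rho^{(n-k)/4}$.
- *Response variables* $G^0_{11},G^0_{22}$, and $G^l_{11},G^l_{12},G^l_{22}$ for $1\le l\le n$. Each has weight 1 and radius $d^2$.

For a variable $y_i$ of weight $\mathrm{wt}_i$ and radius $r_i$, put $J_i=\lfloor D/\mathrm{wt}_i\rfloor$. Call a real vector $\theta$, indexed like $y$, *admissible* if $|\theta_i|\le6J_i/r_i$ for all $i$.

For admissible $\theta$, let $t_k=\theta_k\rho^{-k}/k$. Then
$$\sum_{k\le n}|t_k|\le\frac{6D\rho^{-n}}{c_0n}\sum_{k\le n}\frac{\rho^{3(n-k)/4}}{k^2}\le\frac{Cc_1d}{c_0n}.$$
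So Lemma 10 applies when $c_1$ is small, and supplies points $\tilde x_j$.

Let $\delta'=\delta(1-1/n)$ and $\chi(x)=\mathsf T_n(x/\delta')$. Let $x_1,\dots,x_n$ be the zeros of $\chi$, and put $\sigma_l=1+x_l$. Define $U\in\mathbb R^{d-1}$ to have independent centered Gaussian coordinates, in three groups:

- two coordinates of variance $1+\tilde x_j$ for each $j\le m_0$;
- a pair $U_l\sim N(0,\sigma_lI_2)$ for each $l\le n$;
- the remaining coordinates, at least $d/2$ of them, of variance 1.

Let $\gamma_0=d^{-4}$ and $\gamma\in\{0,\pm\gamma_0\}$. Define $Y\in\mathbb R^2$ as $\sum_l\sigma_l^{-1/2}M_l^{1/2}U_l$ plus independent $N(0,R)$ noise, where
$$R=\begin{pmatrix}1-2\theta^0_{11}&\gamma\\ \gamma&1-2\theta^0_{22}\end{pmatrix},\qquad M_l=d^{-1/2}I_2-\begin{pmatrix}2\theta^l_{11}&\theta^l_{12}\\ \theta^l_{12}&2\theta^l_{22}\end{pmatrix}.$$
The response coordinates of $\theta$ are $O(1/d)$, so $M_l\succ0$ and $R\succeq I/2$. The covariance of $(Y,U_1,\dots,U_n)$ is within $o(1/n)$ of a diagonal matrix with entries in $[1-\delta',1+\delta']$. Hence $(Y,U)$ satisfies the eigenvalue bounds. Its precision entry between the two coordinates of $Y$ is $\Omega_{12}=-\gamma/\det R$.

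Stack $n$ independent copies as the rows of $\mathbf Y$ and $\mathbf U$, and put $W=\mathbf U\mathbf U^\top$. Consider the characteristic function
$$\varphi_{\theta,\gamma}(\Lambda,\Xi)=\mathbb E\exp\{-\tfrac{\mathrm i}2\operatorname{tr}(\Lambda W)+\mathrm i\operatorname{tr}(\Xi^\top\mathbf Y)\},$$
where $\Lambda$ is real symmetric and $\Xi\in\mathbb R^{n\times2}$. Let $\lambda_a$ be the eigenvalues of $\mathrm i\Lambda$. Let $\xi_a\in\mathbb R^2$ be the rows of $\Xi$ in an orthonormal eigenbasis of $\Lambda$, and set
$$G(\sigma)=\sum_{a=1}^n\frac{\xi_a\xi_a^\top}{1+\sigma\lambda_a}.$$
Rotating the observations to that basis and integrating gives
$$\varphi_{\theta,\gamma}=\prod_a\det(I+\lambda_a\operatorname{Cov}U)^{-1/2}\exp\Big\{-\tfrac12\operatorname{tr}(RG(0))-\tfrac12\sum_l\operatorname{tr}(M_lG(\sigma_l))\Big\}.$$
The $\lambda_a$ are imaginary, so $|1+\sigma\lambda_a|\ge1$ and $\operatorname{Re}G(\sigma)\succeq0$. The coordinates of variance 1 then give
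$$|\varphi_{\theta,\gamma}|\le\mathcal B:=(1+\|\Lambda\|_F^2)^{-d/8}e^{-\|\Xi\|_F^2/4}.\tag{10}$$

Put $u_a=\lambda_a/(1+\lambda_a)$ and $\omega_a=\zeta(u_a)/\rho$. At the frequency $(\Lambda,\Xi)$, give the formal variables the values
$$y_k=\frac1k\sum_a\omega_a^k,\qquad G^0_{ii}=G_{ii}(0),\qquad G^l_{ij}=G_{ij}(\sigma_l).$$
Write $\Gamma=G_{12}(0)$, which is not one of the variables. Since $1+(1+x)\lambda_a=(1+\lambda_a)(1+xu_a)$, Lemma 10 gives
$$\varphi_{\theta,\gamma}=\varphi_*\,e^{\theta\cdot y-\gamma\Gamma}\{1+O(ne^{-cd/n})\},$$
where $\varphi_*$ does not depend on $\theta$ or $\gamma$. Now $|\varphi_{\theta,\gamma}|\le1$, $\psi\le Cd/n$, and $\theta=0$ is admissible. Therefore
$$\varphi_{\theta,\gamma}=\varphi_*e^{\theta\cdot y-\gamma\Gamma}+O(e^{-c\psi}),\qquad|\varphi_*e^{-\gamma\Gamma}|\le2.\tag{11}$$

**Step 2: a quadratic equation for $\Gamma$.** For a power series $F=\sum_\alpha F_\alpha y^\alpha$, let $\|F\|_r=\sum_\alpha|F_\alpha|r^\alpha$. This norm is submultiplicative. Let $e_k(y)$ be the coefficient of $z^k$ in $\exp(-\sum_{j\le n}y_jz^j)$, and put $\mathcal E(z)=\sum_{k=0}^ne_kz^k$. At the values assigned above, $\mathcal E(z)=\prod_a(1-z\omega_a)$.

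Write $s=c_0n\rho^{n/4}$, so that $r_k=s\rho^{-k/4}$. For small $c_0$ we have $ns\le1/2$ for every $n$. Hence, for $1\le k\le n$,
$$\|e_k\|_r\le\rho^{-k/4}\sum_{j=1}^k\binom{k-1}{j-1}\frac{s^j}{j!}\le2r_k.$$
Summing geometric series gives
$$\|\mathcal E(z)-1\|_r+\|z\mathcal E'(z)\|_r\le Cc_0\quad(|z|\le\rho),\qquad\sum_{k=1}^n(n-k+1)\|e_k\|_r\le Cc_0n.\tag{12}$$

For $x=-\frac\delta2(v+v^{-1})$, define $P(x)=\mathcal E(\rho v)\mathcal E(\rho/v)$. This is a polynomial in $x$ of degree at most $n$, whose coefficients are real polynomials in $y$. By (9), $(1+\zeta^2)(1+xu)=(1-v\zeta)(1-\zeta/v)$. So at the assigned values, $P(x)$ is a constant multiple of $\prod_a\{1+(1+x)\lambda_a\}$.

By the Cauchy–Binet formula,
$$\det\{G(0)-G(\sigma)\}=\sigma^2\sum_{a<a'}\frac{\lambda_a\lambda_{a'}\det(\xi_a,\xi_{a'})^2}{(1+\sigma\lambda_a)(1+\sigma\lambda_{a'})}.$$
Thus $(1+x)^{-2}P(x)\det\{G(0)-G(1+x)\}$ is a polynomial of degree at most $n-2$. Its divided difference on $x_1,\dots,x_n$ vanishes:
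$$\sum_lA_l\det\{G(0)-G(\sigma_l)\}=0,\qquad A_l=\frac{P(x_l)}{\sigma_l^2\chi'(x_l)}.\tag{13}$$

We next show that $\sum_lA_l$ is invertible in the norm $\|\cdot\|_r$. The residues of $P(x)/\{(1+x)^2\chi(x)\}$ sum to zero, so $\sum_lA_l=-(P/\chi)'(-1)$. The point $x=-1$ corresponds to $v=\rho$, where $v\,dx/dv=\sqrt{1-\delta^2}$. Therefore
$$\sum_lA_l=\frac{-B}{\sqrt{1-\delta^2}\,\chi(-1)},\qquad B=\mathcal E(\rho^2)\sum_{k=0}^n(\nu-k)e_k+\rho^2\mathcal E'(\rho^2)\mathcal E(1),$$
where
$$\nu=-\sqrt{1-\delta^2}\,\frac{\chi'(-1)}{\chi(-1)}=n\sqrt{\frac{1-\delta^2}{1-\delta'^2}}\,\tanh\{n\operatorname{arcosh}(1/\delta')\}.$$
We have $\nu=n+O(1)$ and $\nu\ge cn$. By (12), $\|B-\nu\|_r\le Cc_0n$. Fix $c_0$ so that this is at most $\nu/2$. The Neumann series then gives $\|B^{-1}\|_r\le2/\nu$.

Let $w_l=A_l/\sum_{l'}A_{l'}$, so that $\sum_lw_l=1$. The point $x_l$ corresponds to $|v|=1$, so $\|P(x_l)\|_r\le C$ by (12). Also $|\chi'(x_l)|\ge n$ and $|\chi(-1)|\le C\rho^{-n}\le Cd$. Hence $\sum_l\|w_l\|_r\le Cd$. Define the real power series
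$$\bar\Gamma=\sum_lw_lG^l_{12},\qquad\mathfrak D=\bar\Gamma^2+\sum_lw_l\{(G^0_{11}-G^l_{11})(G^0_{22}-G^l_{22})-(G^l_{12})^2\}.$$
They have no constant term, and $\|\bar\Gamma\|_r\le Cd^3$, $\|\mathfrak D\|_r\le Cd^6$. Consequently the series
$$\Psi_\pm=e^{\pm\gamma_0\bar\Gamma},\qquad\Psi_0=\sum_{k\ge0}\frac{\gamma_0^{2k}\mathfrak D^k}{(2k)!}$$
have constant term 1 and satisfy $\|\Psi-1\|_r\le1$.

At any frequency with $|y_i|\le r_i$ for all $i$, equation (13) reads $(\Gamma-\bar\Gamma)^2=\mathfrak D$. At such frequencies,
$$\tfrac12e^{-\gamma_0\Gamma}\Psi_++\tfrac12e^{\gamma_0\Gamma}\Psi_-=\cosh\{\gamma_0(\Gamma-\bar\Gamma)\}=\Psi_0.\tag{14}$$

**Step 3: the priors.** Draw the $\theta_i$ independently from Lemma 11 with parameters $(J_i,r_i)$, and write $\mathcal L(y)=\mathbb Ee^{\theta\cdot y}$. For $\Psi\in\{\Psi_0,\Psi_+,\Psi_-\}$, the function
$$\sum_{\alpha:\ \alpha_i\le J_i\ \forall i}\Psi_\alpha\prod_ih_{i,\alpha_i}(\theta_i)$$
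takes values in $[0,2]$ and has mean 1. It is thus the density of a probability law on admissible vectors. Let $\mathcal L_\Psi$ be the moment generating function of this law.

Under $\Pi_0$, take $\gamma=0$ and draw $\theta$ using $\Psi_0$. Under $\Pi_1$, choose a uniform sign, take $\gamma=\pm\gamma_0$ and draw $\theta$ using $\Psi_\pm$. In both cases, finally rotate $U$ by one Haar orthogonal matrix, common to the $n$ observations. The rotation changes neither the eigenvalues nor $\Omega_{12}$, so the first two properties in Proposition 8 hold.

After the rotation, the conditional law of the data given $(W,\mathbf Y)$ is the same under both priors. It remains to compare the laws of $(W,\mathbf Y)$.

**Step 4: the characteristic functions are close.** By Lemma 11, every monomial of $\mathcal L_\Psi-\Psi\mathcal L$ has some $\alpha_i>J_i$, and hence total weight greater than $D$.

Consider the reduced radii $r_i'=(30n)^{-\mathrm{wt}_i}r_i$. There are at most $5n$ variables, so $\sum_i|\theta_i|r_i'\le D$ for admissible $\theta$. Thus $\|\mathcal L_\Psi-\Psi\mathcal L\|_{r'}\le4e^D$. Put $\ell=\rho^{n/8}/(90n)$. If $|y_i|\le\ell^{\mathrm{wt}_i}r_i$ for all $i$, then
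$$|\mathcal L_\Psi-\Psi\mathcal L|\le4e^D(\rho^{n/8}/3)^{D+1}\le4\rho^{nD/8}\le4e^{-c\psi}.\tag{15}$$

This condition on $y$ holds whenever $\|\Lambda\|_F\le\ell s/\sqrt n$ and $\|\Xi\|_F^2\le d$. Indeed, $|\omega_a|\le|\lambda_a|$ gives $|y_k|\le(\ell s)^k\le\ell^kr_k$, and each response variable has magnitude at most $d\le\ell d^2$. In this region, (11), (14) and (15) show that the two mixture characteristic functions differ by $O(e^{-c\psi})$.

Outside the region, (10) bounds each of them by
$$\max\{\exp(-cd\rho^{3n/4}/n),\,e^{-d/4}\}\le e^{-c\psi},$$
because $n^4\rho^{n/4}$ is bounded. So the difference is $O(e^{-c\psi})$ at every frequency.

**Step 5: inversion.** The difference is also at most $2\mathcal B$, and hence at most $Ce^{-c\psi/2}\mathcal B^{1/2}$. The vector $(W,\mathbf Y)$ has dimension at most $2n^2=o(d)$, and $\int\mathcal B^{1/2}\le C^{n^2}$. By Fourier inversion, its two densities differ pointwise by at most $C^{n^2}e^{-c\psi/2}$.

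Under either prior, all coordinates of $(W,\mathbf Y)$ lie in $[-d^2,d^2]$ except with probability $e^{-d}$, by a chi-squared tail bound. Therefore
$$\mathrm{TV}(\mathbb P_{\Pi_0},\mathbb P_{\Pi_1})\le d^{Cn^2}e^{-c\psi/2}+e^{-d}.$$
Since $\psi\ge\frac12n^3\log^2d$, the right side is at most $e^{-c'\psi}$ for some $c'>0$. ∎

### A.6 Proof of Proposition 8 in Regime B

We use tridiagonal covariances, whose inverses decay geometrically away from the diagonal [5]. Let $k=\lfloor c_2\log d\rfloor$ for a small constant $c_2$. Take two disjoint paths with $k$ vertices each, and two further vertices labeled 1 and 2. In the graph $F_0$, attach 1 and 2 to endpoints of different paths. In $F_1$, attach them to the two endpoints of the same path.

Let $A^{(\iota)}$ be the adjacency matrix of $F_\iota$, and let $S=d^{-1/4}I_2\oplus I_{2k}$. Let $O$ be a uniformly random $(d-1)\times2k$ matrix with orthonormal columns. Under $\Pi_\iota$, the covariance is $I+\Delta$ with
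$$\Delta=\tfrac\delta4(I_2\oplus O)\,SA^{(\iota)}S\,(I_2\oplus O)^\top.$$
Then $\|\Delta\|\le\delta/2$, and $\Omega_{12}=0$ under $\Pi_0$. Under $\Pi_1$, Cramer's rule and Hadamard's inequality give $|\Omega_{12}|\ge d^{-1/2}(\delta/4)^{k+1}\ge1/d$ for small $c_2$.

Let $A$ be the lower right $(d-1)\times(d-1)$ block of $\Delta$, and let $b_1,b_2$ be the columns of its lower left block. The orthogonally invariant polynomials of $(A,b_1,b_2)$ are generated by $\operatorname{tr}A^l$ and $b_i^\top A^lb_j$ [14]. These generators take the same values under both priors, except for $b_1^\top A^lb_2$ with $l\ge k-1$. The exceptions have degree at least $k+1$ in $\Delta$. So the priors agree on all polynomials of degree at most $k$.

By Cauchy–Schwarz and (5),
$$4\,\mathrm{TV}^2\le\iint\det(I-\Delta\Delta')^{-n/2}\,d(\Pi_1-\Pi_0)(\Delta)\,d(\Pi_1-\Pi_0)(\Delta').$$
The terms of degree at most $k$ in $\Delta$ integrate to zero. The matrix $\Delta\Delta'$ has rank at most $2k+2$ and spectral radius $\varrho\le\frac14\max\{1/d,\|O^\top O'\|^2\}$. The remaining terms are therefore bounded by the Taylor remainder of $(1-\varrho)^{-n(k+1)}$ after order $k$, which is at most
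$$\{e(n+1)\varrho\}^{k+1}e^{2(n+1)(k+1)\varrho}.\tag{16}$$

For fixed unit vectors $x,x'$, the spherical cap bound [1] gives $\mathbb P(x^\top O^\top O'x'>t)\le e^{-(d-1)t^2/2}$. A union bound over two $1/4$-nets, each of size at most $9^{2k}$, gives $\mathbb P\{\varrho>C(k+t)/d\}\le e^{-t}$. Since $nk/d\to0$, the expectation of (16) is at most $(Cnk/d)^{k+1}$, with $C$ absolute.

Finally, $n\le d/\log^2d$ implies $Cnk/d\le\sqrt{n/d}$ for small $c_2$. Hence $\mathrm{TV}\le(n/d)^{k/4}\le e^{-c\psi}$. ∎

### A.7 Proof of Proposition 9

For $\alpha\in[0,2\pi]$, let $\upsilon_\alpha$ be the uniform law on the points
$$d^{-3}\cos\{\alpha+2\pi l/(d+1)\},\qquad l=0,\dots,d.$$
Its moments through order $d$ do not depend on $\alpha$. For uniform $\alpha$, the expected number of these points in a given interval of length $2d^{-6}$ is $O(d\cdot d^{-3/2})<1$. So, given $\Omega$ and a pair $\{i,j\}\ne\{1,2\}$, there is a least $\alpha$ for which $|\Omega_{ij}+H_{ij}|\ge d^{-6}$ surely when $H_{ij}\sim\upsilon_\alpha$.

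Draw these entries independently given $\Omega$. Complete them to a symmetric matrix $H$ with zero diagonal and $H_{12}=0$. Then $\|H\|\le d^{-2}$, so $\Omega+H$ meets the eigenvalue and entry requirements.

The new prior is the law of $\Omega+H$ after reweighting by $\{\det\Omega/\det(\Omega+H)\}^{n/2}$ and normalizing. Let $p_\Omega$ be the density of $n$ observations with precision $\Omega$. Before normalization, the new mixture density is
$$\tilde p_\iota(X)=\int p_\Omega(X)\,\mathbb E\big[e^{-\operatorname{tr}(XHX^\top)/2}\mid\Omega\big]\,d\Pi_\iota(\Omega).$$

Put $v=\|X\|_F^2/(2d^2)$, and expand the exponential through order $d$. By moment matching, the conditional mean of the Taylor polynomial does not depend on $\Omega$ or $\iota$. It has magnitude at most $e^v$. The remainder is at most $v^{d+1}e^v/(d+1)!\le e^{-d}e^{4v}$.

Since $n\le d$, we have $\mathbb E_\Omega e^{4v}\le(1-8/d^2)^{-n(d+1)/2}\le C$. Cauchy–Schwarz now gives
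$$\int|\tilde p_1-\tilde p_0|\le C\,\mathrm{TV}(\mathbb P_{\Pi_0},\mathbb P_{\Pi_1})^{1/2}+Ce^{-d}.$$
By Jensen's inequality, each $\tilde p_\iota$ has mass at least $e^{-\mathbb Ev}\ge c$. Normalization therefore increases the bound by at most a constant factor. ∎

## References

1. K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.
2. G. Bresler, E. Mossel and A. Sly (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42.
3. T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
4. P. Danaher, P. Wang and D. M. Witten (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76.
5. S. Demko, W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
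6. J. Faraut and A. Korányi (1990). Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.* 88.
7. J. Faraut and A. Korányi (1994). *Analysis on Symmetric Cones*. Oxford University Press.
8. S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
9. J. Guo, E. Levina, G. Michailidis and J. Zhu (2011). Joint estimation of multiple graphical models. *Biometrika* 98.
10. N. Keret, A. Taeb and A. Shojaie (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.
11. W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
12. S. Misra, M. Vuffray and A. Y. Lokhov (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
13. J. Neyman and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
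14. C. Procesi (1976). The invariant theory of $n\times n$ matrices. *Adv. Math.* 19.
15. G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
16. N. Tran, O. Abramenko and A. Jung (2017). On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.
17. G. Vinci, G. Dasarathy and G. I. Allen (2019). Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573.
18. Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
19. Q. Zhang, Y. Zheng and J. Honorio (2020). Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.
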